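\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ch}{\mathsf{ch}}
\newcommand{\pa}{\mathsf{pa}}
\newcommand{\supp}{\mathsf{supp}}

\title{A Short Proof of Tractable Regularization for Probabilistic Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deterministic Probabilistic Circuits (PCs) are trained by counting how often the data use each edge. Liu and Van den Broeck showed that these counts, called flows, can still be computed in linear time when every sample is softened by independent noise. Their proof follows the noise through each intermediate quantity of a forward and a backward pass. We show that this is unnecessary. Once its edges are marked with variables, the PC maps a sample to a single monomial whose exponents are the flows. Averaging this identity and differentiating it proves the theorem, for any fully factorized noise. The logarithm of the same identity starts a proof of their second tractability theorem, the convergence of entropy regularization, which we establish for the entire sequence of iterates.
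\end{abstract}

\section{Introduction}

Probabilistic Circuits (PCs) describe distributions by graphs of sums and products, in which structural constraints make exact inference efficient \citep{cvv}. The same constraints help with learning: the maximum-likelihood parameters of a deterministic PC are ratios of edge counts, or \emph{flows} \citep{kisa}. \citet{lv}, henceforth LV, built two regularizers on this fact. \emph{Data softening} replaces each sample by all of its noisy copies, and \emph{entropy regularization} rewards the model for spreading out its mass. Their Theorem~3, which we take as the main theorem, says that the flows of the exponentially large softened dataset cost no more than those of the original one. Their Theorem~4 says that an iterative solver for entropy regularization converges monotonically to a stationary point.

However, the proof of the main theorem runs to several pages. It maintains three invariants, each a sum over all noisy copies of a sample. Its hardest step factors the event that a noisy sample reaches a unit into two independent events.

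This paper gives a proof with no such step. We identify the flows before any noise is added, and let the noise enter only through one bottom-up evaluation. The whole argument (Secs.~\ref{sec:lemma} and~\ref{sec:proof-soft}) takes less than a page and invokes no outside result. We then prove LV's Theorem~4 from the same lemma, so that both tractability theorems are covered. Their hardness results are not revisited.

\paragraph{Notation} We write $\x$ for an assignment to the variables $\X=(X_1,\dots,X_K)$, and $\D=\{\x^{(i)}\}_{i=1}^N$ for a dataset. The bracket $[A]$ is $1$ if $A$ holds and $0$ otherwise, $\one$ is the all-ones vector, and norms are Euclidean.

\section{One Intuitive Idea for Counting Under Noise}
\label{sec:idea}

\paragraph{Data softening} Fix $\beta\in(0.5,1]$. For a boolean sample $\x$, let $P_{\x,\beta}$ be the distribution obtained by flipping each bit independently with probability $1-\beta$. The softened dataset $\D_\beta$ gives an assignment $\x'$ the weight $\frac1N\sum_i P_{\x^{(i)},\beta}(\x')$. Counting over $\D_\beta$ therefore amounts to taking $N$ expectations, each over independent variables.

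\paragraph{Marking the edges} Expected counts are derivatives of a generating function, and a deterministic circuit is the generating function of its own flows. As an example, mark the four sum edges of a small circuit:
\[
V=w_1\,x_1x_2+w_2\,\bar x_1\,(w_3\,x_2+w_4\,\bar x_2).
\]
The assignment $(0,1)$ yields $w_2w_3$, which lists the edges it uses. Now soften the sample $(1,1)$. Since only independent quantities are ever multiplied, each literal can be replaced by its mean:
\[
\E V=w_1\beta^2+w_2(1-\beta)\big(w_3\beta+w_4(1-\beta)\big).
\]
The derivative in $w_3$ at $w=\one$ is $\beta(1-\beta)$, the probability that the noisy sample uses the third edge. Backpropagation delivers all such derivatives at once.

\section{Background and Motivation}

We work in the setting of LV.

\begin{defn}[Probabilistic Circuits]
A PC $p$ is a directed acyclic graph with a single root $r$ and $|p|$ edges. A unit $n$ has children $\ch(n)$ and parents $\pa(n)$. Each leaf $\ell$, called an input unit, computes a fixed univariate distribution $p_\ell=f_\ell$. A product unit computes $p_n=\prod_{c\in\ch(n)}p_c$. A sum unit computes $p_n=\sum_{c\in\ch(n)}\theta_{n,c}\,p_c$, where the parameters $\theta_n=(\theta_{n,c})_c$ are positive and add up to $1$. The output is $p=p_r$.
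\end{defn}

The \emph{scope} of $n$ is the nonempty set of variables at the leaves below it. Its \emph{support} is $\supp(n)=\{\x:p_n(\x)>0\}$. Supports combine by union at sums and by intersection at products, so they do not depend on $\theta$.

\begin{defn}[Structural properties]
A PC is \emph{decomposable} when the children of each product have pairwise disjoint scopes, \emph{smooth} when the children of each sum have equal scopes, and \emph{deterministic} when the children of each sum have pairwise disjoint supports.
\end{defn}

As in LV, a ``deterministic PC'' has all three properties. We need smoothness only for entropies.

\begin{defn}[Contexts and flows]
\label{def:flow}
The contexts are $\gamma_r=\supp(r)$ and $\gamma_n=\supp(n)\cap\bigcup_{m\in\pa(n)}\gamma_m$ for $n\ne r$. The flow of an edge $e=(n,c)$ is $F_e(\x)=[\x\in\gamma_n\cap\gamma_c]$. For datasets,
\begin{equation}
F_e(\D)=\sum_{i=1}^N F_e(\x^{(i)}),\qquad
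F_e(\D_\beta)=\frac1N\sum_{i=1}^N\E_{\X\sim P_{\x^{(i)},\beta}}F_e(\X).
\label{eq:flows}
\end{equation}
\end{defn}

\paragraph{Motivation} The ingredients of Sec.~\ref{sec:idea} are all known. A sample selects one tree in a deterministic circuit \citep{cd,leland}. Circuit derivatives give model counts and marginals \citep{d01,d03}, and \citet{eisner} explains backward passes for expected counts as backpropagation. The closest precursor is \citet{liang}, who run the same two passes on independent Bernoulli inputs. They take the backward recursion as the definition of flow, interpret its values as probabilities, and point out the link to Darwiche's derivatives. Expected flows under a model's posterior are due to \citet{cdv}, and \citet{lav} express them as logarithmic derivatives. What we add is an order of steps that leaves very little to prove.

LV's proof is the only written proof of the main theorem that we know. A second one can be assembled from the fact that normalized derivatives are the edge probabilities of a random parse tree (see \citealp[Thm.~4.1]{lal}, stated for smooth circuits with positive leaf values). That route expands the circuit over all parses, normalizes, matches parses with assignments, undoes the normalization, and treats $\beta=1$ separately. Both routes describe how a \emph{random} sample travels down the circuit. Ours examines only the tree of a \emph{fixed} sample, so it needs no factorization of contexts, no distribution over parses, and no conditioning.

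\section{Why Are the Two Regularizers Tractable?}

We treat data softening in Sec.~\ref{sec:soft} and entropy regularization in Sec.~\ref{sec:ent}. Both algorithms are LV's. Sec.~\ref{sec:details} compares them with the printed pseudocode, which needs two small repairs.

\subsection{Flows of Softened Data}
\label{sec:soft}

\begin{algorithm}[ht]
\caption{Forward and backward pass (LV, Algs.~1 and~2)}
\label{alg:flow}
\textbf{Input:} a number $a_\ell\ge0$ for each input unit $\ell$.
\begin{enumerate}
\item Set $v_\ell=a_\ell$. Visiting children first, set $v_n=\sum_{c\in\ch(n)}v_c$ at sums and $v_n=\prod_{c\in\ch(n)}v_c$ at products.
\item Visit the units $n$ parents first. Set $\mathtt{context}[n]$ to $v_r$ if $n=r$, and to $\sum_{m\in\pa(n)}\mathtt{flow}[m,n]$ otherwise. Then, reading $0/0$ as $0$, set for each $c\in\ch(n)$
\[
\mathtt{flow}[n,c]=\begin{cases}\mathtt{context}[n]\cdot v_c/v_n&\text{if $n$ is a sum},\\ \mathtt{context}[n]&\text{if $n$ is a product}.\end{cases}
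\]
\end{enumerate}
\end{algorithm}

\begin{thm}[LV, Theorem 3]
\label{thm:soft}
Let $p$ be a deterministic PC, and let $Q$ be a distribution under which $X_1,\dots,X_K$ are independent. On input $a_\ell=Q(\supp(\ell))$, Alg.~\ref{alg:flow} returns $\mathtt{flow}[e]=\E_QF_e(\X)$ for every edge $e$ in $O(|p|)$ time.

In particular, suppose the input units are boolean literals and $\beta\in(0.5,1]$. Running Alg.~\ref{alg:flow} for each $\x\in\D$ with
\[
a_\ell=\beta\,[\x\in\supp(\ell)]+(1-\beta)\,[\x\notin\supp(\ell)]
\]
and averaging the results gives all flows $F_e(\D_\beta)$ in $O(|p|\cdot|\D|)$ time.
\end{thm}

The second part is LV's statement. The first also covers categorical variables and noise levels that vary between variables. Sec.~\ref{sec:proof-soft} contains the proof.

\subsection{Convergence of Entropy Regularization}
\label{sec:ent}

Let $h_n$ be the entropy of $p_n$, as a distribution over its scope. For $\tau>0$, the objective is
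\[
L(\theta)=\frac1N\sum_{i=1}^N\log p(\x^{(i)})+\tau h_r .
\]
For $L$ to be finite, we assume that the samples lie in $\supp(r)$ and that the input units have finite entropy. The domain $\Theta$ of $L$ is a product of open simplices, and gradients are taken within its affine hull. Put $d_e=F_e(\D)/N$. Let $P_n$ be the sum, over all paths from $r$ to $n$, of the product of the parameters on the path.

\begin{algorithm}[ht]
\caption{One sweep of entropy regularization (LV, Alg.~3)}
\label{alg:ent}
\begin{enumerate}
\item Compute and store all entropies $h_n$.
\item Visit the sum units $n$, ancestors first. Set $b=\tau P_n$ using the current parameters. Replace $\theta_n$ by the positive vector $z$ that solves, together with an unknown scalar $y$,
\begin{equation}
d_{n,c}/z_c-b\log z_c+b\,h_c=y\quad(c\in\ch(n)),\qquad \textstyle\sum_c z_c=1.
\label{eq:update}
\end{equation}
\end{enumerate}
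\end{algorithm}

\begin{thm}[LV, Theorem 4]
\label{thm:ent}
From any starting point in $\Theta$, every update of Alg.~\ref{alg:ent} is uniquely defined and does not decrease $L$. Under repeated sweeps, the parameters converge to a stationary point of $L$ in $\Theta$.
\end{thm}

The idea is that each update maximizes $L$ itself over the block $\theta_n$, and that the entropy term keeps the iterates away from the boundary. The full proof, in Sec.~\ref{sec:proof-ent}, has four statements. The first condenses LV's argument, which stops once it has shown that non-stationary points can be improved. The other three pass to the limit. Only the last, which shows that there is a single limit point, uses an outside result: the \L{}ojasiewicz inequality.

\section{Conclusions}

A deterministic PC with marked edges sends each sample to the monomial of its flows. The data softening theorem follows by averaging and differentiating this monomial. Its logarithm, together with the chain rule for entropy, shows that the entropy regularization solver is exact block coordinate ascent.

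\clearpage
\appendix
\section*{\centering Supplementary Material}

\section{Proofs}

\subsection{A Useful Lemma}
\label{sec:lemma}

Attach a variable $w_e$ to every edge. Given leaf values $a=(a_\ell)$, define polynomials in $w$ by
\[
V_\ell=a_\ell,\qquad
V_n=\sum_{c\in\ch(n)}w_{n,c}V_c\ \text{ at sums},\qquad
V_n=\prod_{c\in\ch(n)}w_{n,c}V_c\ \text{ at products}.
\]
Write $V(a;w)=V_r$ and $f(\x)=(f_\ell(\x))_\ell$. In the following lemma, the nonnegative functions $f_\ell$ need not be normalized.

\begin{lem}
\label{lem:mono}
If $\x\notin\supp(r)$, then $V(f(\x);w)$ and all flows $F_e(\x)$ are zero. Otherwise,
\[
V(f(\x);w)=\prod_{\ell:\,\x\in\gamma_\ell}f_\ell(\x)\cdot\prod_e w_e^{F_e(\x)} .
\]
\end{lem}

\begin{proof}
Call $n$ \emph{live} if $\x\in\supp(n)$. By Def.~\ref{def:flow}, $\x\in\gamma_n$ exactly when some path of live units leads from $r$ to $n$, and $F_e(\x)=1$ exactly for the edges of such paths. Since supports combine by union and intersection, $V_n=0$ at every unit that is not live. This gives the first claim.

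If $r$ is live, expand $V_r$ downwards and drop the zero terms. A live product keeps all its children. A live sum keeps exactly one, by determinism. The expansion thus follows the live paths and branches only at products. Distinct branches have disjoint scopes, so they never meet. The result is a single product in which each edge and each leaf on a live path occurs once.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:soft}}
\label{sec:proof-soft}

Flows depend only on supports, so we may replace each $f_\ell$ by the indicator of $\supp(\ell)$. Then $a=\E_Qf(\X)$. Let $\partial_e$ denote the derivative in $w_e$ at $w=\one$. By Lem.~\ref{lem:mono}, $F_e(\x)=\partial_eV(f(\x);w)$ for every $\x$.

\paragraph{Averaging} Expectation passes through a sum unit by linearity. It passes through a product unit because the children have disjoint scopes and are therefore independent. Hence $\E_QV(f(\X);w)=V(a;w)$ as polynomials in $w$. Applying $\partial_e$ gives
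\[
\E_QF_e(\X)=\partial_eV(a;w)=:g_e .
\]

\paragraph{Differentiating} At the point $(a;\one)$, unit $n$ outputs the forward value $v_n$. Let $\delta_n$ be the derivative of $V$ with respect to this output, so that $\delta_r=1$. The chain rule gives
\[
g_{n,c}=\delta_nv_c\ \text{ at sums},\qquad
g_{n,c}=\delta_nv_n\ \text{ at products},\qquad
\sum_{m\in\pa(n)}g_{m,n}=\delta_nv_n\ \text{ for }n\ne r.
\]
The last identity holds because scaling all $w_{m,n}$ by a common factor has the same effect as scaling the output of $n$. These are the three rules of the backward pass, with $\mathtt{context}[n]=\delta_nv_n$ and $\mathtt{flow}[e]=g_e$. They remain so at a sum with $v_n=0$, where every $v_c$, and hence every $g_{n,c}$, is zero. Thus Alg.~\ref{alg:flow} returns $g_e=\E_QF_e(\X)$, using a constant number of operations per edge.

Finally, under $Q=P_{\x,\beta}$ a literal holds with probability $\beta$ if $\x$ satisfies it, and with probability $1-\beta$ otherwise. The second part now follows from Eq.~\eqref{eq:flows}. \qed

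\subsection{Proof of Theorem~\ref{thm:ent}}
\label{sec:proof-ent}

We prove four statements. The last two follow a standard pattern for descent methods \citep{ama,abs}.

\medskip\noindent$\bullet$ \textbf{Statement \#1:} Eq.~\eqref{eq:update} has a unique solution $z$. It maximizes $L$ over the block $\theta_n$, and raises $L$ by at least $\frac b2\|z-\theta_n\|^2$.

\begin{proof}
In Lem.~\ref{lem:mono}, set $w_e=\theta_e$ on sum edges and $w_e=1$ on product edges, and take logarithms. The first term of $L$ becomes $\sum_e d_e\log\theta_e$ plus a constant, where $e$ ranges over sum edges.

At a sum, $\log p_n=\log\theta_{n,c}+\log p_c$ on $\supp(c)$. At a product, $\log p_n=\sum_c\log p_c$. Taking expectations under $p_n$ gives the usual entropy recursion \citep[cf.][]{se}:
\begin{equation}
h_n=\sum_c\theta_{n,c}(h_c-\log\theta_{n,c})\ \text{ at sums},\qquad h_n=\sum_c h_c\ \text{ at products}.
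\label{eq:ent}
\end{equation}
Unroll it from the root, stopping whenever $n$ is reached. This gives $h_r=P_nh_n+R$, where $P_n$, $R$ and the entropies $h_c$ of the children of $n$ do not involve $\theta_n$. The stored $h_c$ are still current, because descendants of $n$ are updated after $n$. So as a function of the block $z$, and up to a constant, $L$ equals
\[
G(z)=\sum_c\big(d_{n,c}\log z_c+b\,z_c(h_c-\log z_c)\big),\qquad b=\tau P_n>0 .
\]
The Hessian of $G$ is diagonal, with entries $-d_{n,c}/z_c^2-b/z_c\le-b$. Moreover, $\partial G/\partial z_c\to+\infty$ as $z_c\to0$, even if $d_{n,c}=0$. Hence $G$ has a unique maximizer on the simplex, which is interior and is characterized by the Lagrange condition, Eq.~\eqref{eq:update}. The Hessian bound gives the stated gain.
\end{proof}

\noindent$\bullet$ \textbf{Statement \#2:} There is $\varepsilon>0$ such that $b\ge\varepsilon$ and all $z_c\ge\varepsilon$ in every update of every sweep.

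\begin{proof}
By Eq.~\eqref{eq:ent}, some $M$ bounds every $|h_n|$ on $\Theta$. Multiply Eq.~\eqref{eq:update} by $z_c$ and sum over $c$. This shows that $y$ is $\sum_cd_{n,c}$ plus $b$ times the updated entropy of $n$. Determinism gives $\sum_cd_{n,c}\le1$, so $y\le1+bM$. Each single equation gives $y\ge-b\log z_c-bM$. Therefore
\[
z_c\ge\exp(-2M-1/b).
\]
Now $b$ is at least $\tau$ times the product of the parameters on one fixed path from $r$ to $n$, and these were all written earlier in the same sweep. Induction over the sum units, ancestors first, gives positive lower bounds on $b$ and $z$ that do not depend on the sweep.
\end{proof}

\noindent$\bullet$ \textbf{Statement \#3:} Let $\theta^t$ be the parameters after $t\ge1$ sweeps. Then $L(\theta^t)$ increases to a finite limit $L^*$, and $\nabla L(\theta^t)\to0$.

\begin{proof}
After the first sweep, the algorithm stays in the compact convex set $\Theta_\varepsilon=\{\theta\in\Theta:\text{all }\theta_e\ge\varepsilon\}$. The formulas in Statement~\#1 show that $L$ is real analytic on $\Theta$. So on $\Theta_\varepsilon$, $L$ is bounded and $\nabla L$ is Lipschitz. With $s_t=\|\theta^{t+1}-\theta^t\|$, there is a constant $C>0$ such that
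\begin{equation}
L(\theta^{t+1})-L(\theta^t)\ge\tfrac\varepsilon2s_t^2,\qquad\|\nabla L(\theta^t)\|\le Cs_t .
\label{eq:two}
\end{equation}
The first inequality adds up the gains of one sweep. The second holds because block $n$ of $\nabla L$ vanishes just after $n$ is updated, at a point within distance $s_t$ of $\theta^t$. Since $L$ is bounded, $s_t\to0$, and both claims follow.
\end{proof}

\noindent$\bullet$ \textbf{Statement \#4:} The sequence $\theta^t$ converges.

\begin{proof}
We use the gradient inequality of \citet{loj}: if $L$ is real analytic near $\bar\theta$, then there are $\mu>0$ and $\alpha\in(0,1)$ such that $\|\nabla L(\theta)\|\ge\mu|L(\theta)-L(\bar\theta)|^\alpha$ on an open neighborhood of $\bar\theta$.

Cover the compact set $\Theta_\varepsilon\cap\{L=L^*\}$ by finitely many such neighborhoods, and take the smallest $\mu$ and the largest $\alpha$. For large $t$, the point $\theta^t$ lies in their union and $\Delta_t:=L^*-L(\theta^t)\le1$, so $\mu\Delta_t^\alpha\le Cs_t$. If some $\Delta_t$ is zero, the sequence is constant from then on by Eq.~\eqref{eq:two}. Otherwise, concavity of $u\mapsto u^{1-\alpha}$ and Eq.~\eqref{eq:two} give, for large $t$,
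\[
\Delta_t^{1-\alpha}-\Delta_{t+1}^{1-\alpha}\ \ge\ (1-\alpha)\frac{\Delta_t-\Delta_{t+1}}{\Delta_t^{\alpha}}\ \ge\ \frac{(1-\alpha)\varepsilon\mu}{2C}\,s_t .
\]
The left side telescopes. Hence $\sum_ts_t<\infty$, and $\theta^t$ converges.
\end{proof}

The limit lies in $\Theta_\varepsilon\subset\Theta$ and is stationary by Statement~\#3. Monotonicity is Statement~\#1. \qed

\section{Method Details}
\label{sec:details}

\subsection{The Forward and Backward Pass}

LV assume that sums and products alternate and that each product has one parent. Their backward pass crosses a sum edge and the following product edge in one step. Alg.~\ref{alg:flow} takes the two steps separately, and agrees with theirs on every entry that theirs writes. Their printed loop ranges over sum units only, so it misses an edge into a product whose children are all leaves. We let it range over all units, as the theorem requires.

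The convention for $0/0$ is needed when $\beta=1$. Input units are literals in LV's proof, as they are in the second part of Thm.~\ref{thm:soft}. The factor $1/N$ in Eq.~\eqref{eq:flows} follows their definition of $\D_\beta$. Their proof omits it, which amounts to summing the $N$ runs instead of averaging them.

\subsection{The Top-Down Probabilities}

LV write Eq.~\eqref{eq:update} in the variables $\log z_c$, and accumulate $P_n$ in an array \texttt{node\_prob}. The printed pseudocode initializes this array once, outside the main loop. It has to be reset in every sweep to equal $P_n$, which is the value that their proof and Alg.~\ref{alg:ent} use.

The theorem fails without the reset. Take a sum over the two literals of $X$, placed below a one-child product and a one-child root sum, and the single sample $X=1$. In sweep $t$ the lower sum would use $b=t\tau$, so the weight $z$ of $X=1$ would solve $1/z=t\tau\log\frac z{1-z}$. Then $z\to\frac12$, where $dL/dz=2$.

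\end{document}
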